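\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\DD}{{\mathcal D}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remarks}[lemma]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Growth of the maximal number of Nash equilibria]
{The exponential growth rate of the maximal number of Nash equilibria
of generic games with at least 25 players and equal strategy sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91A06, 91A10, 14P05}
\keywords{Generic finite games, number of Nash equilibria,
B\'ezout bound, real solutions, toric degeneration}

\begin{abstract}
How many Nash equilibria can a generic finite game have?
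For $m$ players with $n+1$ pure strategies each, B\'ezout's theorem,
applied to all supports, gives the upper bound $4m^{mn}$.
For two players this bound is known to be too large by an exponential
factor. The paper shows that for every fixed $m\geq 25$ it is attained
up to a factor which is polynomial in $n$. This determines the
exponential growth rate of the maximal number of Nash equilibria for
these $m$. The cases $3\leq m\leq 24$ are not decided.
The proof works in a chart of a product of real projective spaces.
It constructs multilinear systems which degenerate into many
systems of conics.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{c1}

Every finite game has a Nash equilibrium in mixed strategies
\cite{Na51}, and a generic one has a finite odd number of them
\cite{Wi71}\cite{Ro71}\cite{Ha73}.
Hertling and Vuji\'c \cite{HV24a} gave the word {\it generic} a strong
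meaning. They compactified the space of mixed strategy combinations to a
product of real projective spaces and proved that for almost all games
the hypersurfaces which govern the equilibria meet transversally there.
So one can ask for the maximal number $\mu(m,n)$ of Nash equilibria of a
generic game with $m$ players and $n+1$ pure strategies per player.

An equilibrium with given supports is a solution of a system of
multilinear equations which also satisfies two kinds of inequalities.
The probabilities of the used strategies must be positive, and the unused
strategies must not pay more than the used ones.
McKelvey and McLennan \cite{MM97} showed that for the totally mixed
equilibria the B\'ezout number of the equations is attained.
For fixed $m\geq 3$ this number is $(m-1)^{mn}$ up to a factor which is
polynomial in $n$ \cite[Theorem 6.1]{Vi17}.
Vidunas \cite[Section 5]{Vi17} added the B\'ezout numbers of all
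supports. The resulting upper bound for $\mu(m,n)$ is $m^{mn}$, again up
to a polynomial factor. The exponential gap between the two bounds comes
from the inequalities, which must be met for many supports in one game.

For two players the inequalities are a real obstruction. The bound of
Vidunas grows like $4^n$, but the upper bound theorem for polytopes lowers
the rate to $3\sqrt3/2\approx2.598$ \cite{Ke97}, and the games of
von Stengel \cite{St99} have the rate $1+\sqrt2$.

The main result Theorem \ref{t3.1} says that with enough players
there is no such obstruction. For every fixed $m\geq 25$ there is a
constant $C$ with
$$n^{-C}\,m^{mn}\leq\mu(m,n)\leq 4\,m^{mn}\qquad\text{for all }n\geq2.$$
To our knowledge, the exponential growth rate of $\mu(m,n)$ in $n$ had not
been determined for any fixed $m\geq2$. Our method does not reach the
cases $3\leq m\leq 24$.

The idea is as follows. A line enters and leaves a convex polygon only
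once, whereas a conic can cross each side twice. We use one conic for each
unused strategy and for each of the two kinds of inequalities.
The difficulty is that the conics have to be produced by multilinear
equations, and this must not waste a fixed fraction of the solutions per
conic. We degenerate suitable multilinear systems into many model systems.
Each model contains conics at some places and linear equations at the
others. The inequalities are then arranged so that they hold wherever the
conics lie.

Several ingredients are known. Lemma \ref{t4.1} (b) is a form of the
product construction in \cite{MM97}. The degenerations are of the kind
used in Viro's patchworking and in polyhedral homotopies
\cite{Stu94}\cite{HS95}. The use of pairs of zeros to preserve a sign
comes from the cyclic polytopes \cite{Ga63}. The pairing of letters in
section \ref{c6} resembles von Neumann's way to simulate a fair coin
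\cite{Ne51}.

Other regimes have been studied recently. Sharp or asymptotically sharp
bounds for certain two-player formats are given in
\cite{ITS24}\cite{ITS26}. For two pure strategies per player, Hertling and
Vuji\'c \cite{HV24b} reach more than half of the bound of Vidunas, and
Kayser, Kocutar and Verdonck \cite{KKV} prove $\mu(4,1)=45$, a value
which was found independently by Be\v{s}evi\'c.

Section \ref{c2} fixes the notations and reduces the construction of games
to that of more flexible systems. Section \ref{c3} states
Theorem \ref{t3.1} and proves its upper bounds. Section \ref{c4} collects
two elementary tools. Sections \ref{c5} and \ref{c6} treat the two kinds of
inequalities. Section \ref{c7} puts the pieces together.

\section{Generic games and complementarity systems}\label{c2}

This section recalls generic games and introduces the systems with which
we will work. We write $[n]:=\{1,\dots,n\}$.

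\begin{definition}\label{t2.1}
(a) A {\it regular solution} of $N$ equations in $N$ unknowns is a real
solution at which the Jacobian matrix is invertible.
A map of several vector variables is {\it multi affine linear} if it is
affine linear in each of them.

\medskip
(b) A game has the players $i\in[m]$ with $m\geq2$. Each player has the
pure strategies $j\in J_0:=\{0,\dots,n\}$ and a utility function
$U^i:J_0^m\to\R$. Let $\UU$ be the vector space of all
$U=(U^1,\dots,U^m)$. A mixed strategy of player $i$ is a probability
vector $\gamma^i=(\gamma^i_j)_{j\in J_0}$, and its {\it support} is
$\{j\,|\,\gamma^i_j>0\}$. The gain of the strategy $j$ over the strategy
$0$ is
\begin{equation}\label{2.1}
\lambda^i_j:=\sum_{s=(s_k)_{k\neq i}}
\bigl(U^i(j,s)-U^i(0,s)\bigr)\prod_{k\neq i}\gamma^k_{s_k}.
\end{equation}
The tuple $(\gamma^1,\dots,\gamma^m)$ is a {\it Nash equilibrium} if
$\lambda^i_j=\max_{k\in J_0}\lambda^i_k$ whenever $\gamma^i_j>0$.

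\medskip
(c) A game is {\it generic} if it lies outside the semialgebraic set
$\DD\subset\UU$ of codimension at least one from
\cite[Theorem 3.1]{HV24a}. The maximal number of Nash equilibria of a
generic game is called $\mu(m,n)$.
\end{definition}

We use only two properties of generic games. They are dense in $\UU$.
And by \cite[Corollary 5.2]{HV24a}, each Nash equilibrium of a generic game
with supports $B^1,\dots,B^m$ is a regular solution of
\begin{equation}\label{2.2}
\gamma^i_j=0\quad(j\notin B^i),\qquad
\lambda^i_j=\lambda^i_{\min B^i}\quad(j\in B^i,\ j>\min B^i)
\end{equation}
on the affine space where $\sum_j\gamma^i_j=1$ for all $i$.

A polynomial system has finitely many regular solutions. By the implicit
function theorem they persist under small changes of the coefficients,
together with all strict inequalities which they satisfy, and they depend
analytically on the coefficients. We will use this constantly.
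Only finitely many systems occur at each stage, so one small (or large)
value of a parameter serves all of them. It is always chosen after the
earlier parameters have been fixed. When we say that a system has $N$
regular solutions with some property, we mean at least $N$.

\begin{definition}\label{t2.2}
(a) A {\it complementarity system} of size $n$ consists of integers
$p,e\geq0$ and the following data for each $i\in[m]$:
\begin{itemize}
\item[(i)] strategy variables $x^i\in\R^{n+p}$ and an affine linear map
$(\Gamma^i,P^i):\R^{n+p}\to\R^n\times\R^p$,
\item[(ii)] slack variables $(f^i,\omega^i)\in\R^n\times\R^e$ and an affine
linear map $L^i:\R^{n+e}\to\R^{n+e}$,
\item[(iii)] a multi affine linear map $G^i$ of
$x^{-i}=(x^k)_{k\neq i}$ with values in $\R^{n+e}$.
\end{itemize}
The maps in (i) and (ii) need not be invertible.

\medskip
(b) Let $K=(K^1,\dots,K^m)$ with $K^i\subset[n]$. A {\it $K$-solution} is a
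regular solution of the equations (for all $i\in[m]$)
\begin{equation}\label{2.3}
\begin{aligned}
P^i(x^i)&=0,&\qquad \Gamma^i_j(x^i)&=0\quad(j\in K^i),\\
G^i(x^{-i})&=L^i(f^i,\omega^i),& f^i_j&=0\quad(j\notin K^i)
\end{aligned}
\end{equation}
with $\Gamma^i_j(x^i)>0$ for $j\notin K^i$ and $f^i_j>0$ for $j\in K^i$.
\end{definition}

\begin{lemma}\label{t2.3}
For each complementarity system of size $n$ there is a generic game which
has, for every $K$, at least as many Nash equilibria with the supports
$J_0-K^i$ as the system has $K$-solutions.
\end{lemma}

{\bf Proof:}
After a small perturbation all maps $(\Gamma^i,P^i)$ and $L^i$ are
invertible. Then $t^i:=\Gamma^i(x^i)$ is a tuple of affine linear
coordinates on $\{P^i=0\}$, and the equations $G^i=L^i$ can be solved for
the slack variables. This gives $f^i=F^i(t^{-i})$ with multi affine linear
maps $F^i$. The $K$-solutions become regular solutions of
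\begin{equation}\label{2.4}
t^i_j=0\quad(j\in K^i),\qquad F^i_j(t^{-i})=0\quad(j\notin K^i)
\end{equation}
at which all other $t^i_j$ and $F^i_j$ are positive.

Read $t^i_j=\gamma^i_j/\gamma^i_0$ as coordinates on a chart of the product
of the $m$ projective spaces. Each game defines multi affine linear
functions $-\lambda^i_j/\prod_{k\neq i}\gamma^k_0$ of $t^{-i}$ for
$j\in[n]$. By \eqref{2.1}, this is a linear map from $\UU$ onto the space
of all tuples of such functions. The generic games are dense. So after a
second small perturbation the tuple $(F^i_j)$ comes from a generic game.
Each of the solutions of \eqref{2.4} above gives probability vectors with
the supports $J_0-K^i$. It satisfies $\lambda^i_j=0$ on the supports and
$\lambda^i_j<0$ outside of them. Thus it is a Nash equilibrium.
\hfill$\Box$

\section{The maximal number of Nash equilibria}\label{c3}

The largest contributions to the bound of Vidunas come from supports which
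omit about one in $m$ of the strategies of each player. Part (b) of the
following theorem says that one game can be nearly optimal for
exponentially many such supports at the same time.

\begin{theorem}\label{t3.1}
Fix $m\geq25$. There is a constant $C=C(m)$ with the following properties.

(a) For all $n\geq2$
$$n^{-C}\,m^{mn}\leq\mu(m,n)\leq4\,m^{mn}.$$
In particular, $\lim_{n\to\infty}\mu(m,n)^{1/n}=m^m$.

(b) Let $r$ be a positive multiple of $54(m-1)^5$, and let $n=mr$. There is
a generic game which has, for every choice of $r$-element subsets
$K^1,\dots,K^m$ of $[n]$, at least $n^{-C}(m-1)^{m(n-r)}$ Nash equilibria
with the supports $J_0-K^i$. No generic game has more than
$(m-1)^{m(n-r)}$ Nash equilibria with these supports.
\end{theorem}

The upper bounds are known \cite{MM97}\cite{Vi17} and hold for all
$m\geq2$. We recall the argument. If $|B^i|=k_i+1$, the multihomogeneous
B\'ezout theorem bounds the number of regular solutions of \eqref{2.2} by
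the coefficient of $\prod_it_i^{k_i}$ in
$\prod_i\bigl(\sum_{l\neq i}t_l\bigr)^{k_i}$. This coefficient is at most
$(m-1)^{k_1+\dots+k_m}$. Summation over all supports gives
$$\mu(m,n)\leq\Bigl(\sum_{k=0}^n\binom{n+1}{k+1}(m-1)^k\Bigr)^m
\leq\Bigl(\frac m{m-1}\Bigr)^m m^{mn}\leq4\,m^{mn}.$$
The lower bounds will be proved in section \ref{c7}.

\section{Products of polynomials and tight pairs}\label{c4}

This section provides two tools. The first will allow a set of players to
act like a single player without loss of solutions.

\begin{lemma}\label{t4.1}
Let $N=N_1+\dots+N_k$ with positive integers $N_l$.

(a) $\displaystyle\binom N{N_1,\dots,N_k}\geq
(N+1)^{-k}\prod_{l=1}^k(N/N_l)^{N_l}$.

(b) Let $Y\subset\R^N$ be finite. There is a multi affine linear map
$\Pi:\R^{N_1}\times\dots\times\R^{N_k}\to\R^N$ such that for each $y\in Y$
the system $\Pi=y$ has $\binom N{N_1,\dots,N_k}$ regular solutions.
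\end{lemma}

{\bf Proof:}
(a) This is standard. The multinomial expansion of $(\sum_lN_l/N)^N=1$ has
at most $(N+1)^k$ terms, and the term with the exponents $N_1,\dots,N_k$
is a largest one.

(b) Identify $\R^{N_l}$ with the monic polynomials $F_l(t)$ of degree $N_l$
and $\R^N$ with the polynomials of degree less than $N$. Put
$$\Pi_0(F_1,\dots,F_k):=F_1\cdots F_k-(t-1)(t-2)\cdots(t-N).$$
Each distribution of the roots $1,\dots,N$ to the $F_l$ gives a zero of
$\Pi_0$. If $(\dot F_l)$ is in the kernel of the differential there, then
$\sum_l\dot F_l\prod_{l'\neq l}F_{l'}=0$. So $\dot F_l$ vanishes at the
$N_l$ roots of $F_l$, and therefore $\dot F_l=0$. Hence the zeros are
regular. Take $\Pi:=\Pi_0/\varepsilon$ for small $\varepsilon>0$.
\hfill$\Box$

\bigskip
The second tool describes which monomials survive in our degenerations.
A function $\varphi$ on an interval of integers is {\it convex} if its
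{\it increments} $\varphi(s+1)-\varphi(s)$ are nondecreasing.

\begin{lemma}\label{t4.2}
Let $\varphi$ and $\psi$ be integer valued convex functions on finite
intervals of integers, each with first value $0$. Put
$\chi(k):=\min\{\varphi(s)+\psi(a)\,|\,s+a=k\}$, and call $(s,a)$
{\rm tight} if $\varphi(s)+\psi(a)=\chi(s+a)$.

(a) The increments of $\chi$ are those of $\varphi$ and $\psi$, merged in
nondecreasing order. A pair $(s,a)$ is tight if and only if there is a
number $e$ such that the increments of $\varphi$ before $s$ and of $\psi$
before $a$ are $\leq e$ and all others are $\geq e$.

(b) For arbitrary coefficients $c_{s,a}$, the expression
$\tau^{-\chi(k)}\sum_{s+a=k}\tau^{\varphi(s)+\psi(a)}c_{s,a}$
is a polynomial in $\tau$. Its value at $\tau=0$ is the sum of the
$c_{s,a}$ over the tight pairs with $s+a=k$.
\end{lemma}

{\bf Proof:}
$\varphi(s)+\psi(a)$ is a sum of increments whose number depends only on
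$s+a$. It is minimal if and only if these are the smallest ones.
This gives (a). Part (b) is clear.
\hfill$\Box$

\section{Positive probabilities}\label{c5}

This section treats the inequalities $\Gamma^i_j>0$. In the following
proposition, $x$ will belong to one player and $y$ to a second one.

\begin{proposition}\label{t5.1}
Let $q$ be a positive multiple of $9$, $\rho:=4q/9$ and $n\geq\rho$.
There are affine linear maps $\Gamma:\R^{4q}\to\R^n$ and
$P:\R^{4q}\to\R^{q-\rho}$ and a multi affine linear map
$E:\R^{4q}\times\R^{3q}\to\R^{6q}$ such that for every $K\subset[n]$ with
$|K|=\rho$ the system
\begin{equation}\label{5.1}
E(x,y)=0,\qquad P(x)=0,\qquad\Gamma_j(x)=0\quad(j\in K)
\end{equation}
has $(q+1)^{-10}\,2^{6q}$ regular solutions with $\Gamma_j(x)>0$ for
$j\notin K$.
\end{proposition}

The next lemma shows how parabolas take care of the inequalities.
It is essential that the functions in it do not depend on the set $I$.

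\begin{lemma}\label{t5.2}
Let $q\geq0$, $n\geq1$, and let $Z\subset\R^2$ be finite. There are affine
linear functions $\Gamma_1,\dots,\Gamma_n$ of $(V_c,W_c)_{c\in[q]}$ with the
following property. Let $I\subset[q]$ and $K\subset[n]$ with $|I|=|K|$.
Put $V_c=W_c^2$ for $c\in I$, and fix any point $(V_c,W_c)\in Z$ for each
$c\notin I$. Then the system $\Gamma_j=0$ $(j\in K)$ in the unknowns $W_c$
$(c\in I)$ has $2^{|K|}$ regular solutions with $W_c>2$ for $c\in I$ and
$\Gamma_j>0$ for $j\notin K$.
\end{lemma}

{\bf Proof:}
We use induction on $q$. For $q=0$ take $\Gamma_j=1$. Given functions
$\Gamma'_j$ for $q-1$, put
$$\Gamma_j:=\Gamma'_j+M^{1-4j}V_q-M^{1-2j}W_q$$
with a large number $M$. If $q\notin I$, this is a small perturbation of
$\Gamma_j'$.

Suppose $q\in I$. Let $k:=\min K$ and substitute $W_q=M^{2k}s$. Then
$$\Gamma_j=\Gamma'_j+M\sigma_j(\sigma_j-1)\qquad\text{with }
\sigma_j:=M^{2(k-j)}s.$$
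For $j>k$ the second summand is a polynomial in $1/M$ which vanishes at
$1/M=0$. Divide the equation $\Gamma_k=0$ by $M$. At $1/M=0$ the system
becomes
$$\Gamma'_j=0\quad(j\in K-\{k\}),\qquad s(s-1)=0.$$
By induction it has $2^{|K|}$ regular solutions with $W_c>2$ for
$c\in I-\{q\}$ and $\Gamma'_j>0$ for $j\notin K-\{k\}$. They persist for
large $M$. Then $\Gamma_j>0$ for $j>k$ with $j\notin K$.
Furthermore $s(1-s)=\Gamma'_k/M>0$. So $s>\Gamma'_k/M$, and
$M^2s\to\infty$ for $M\to\infty$. Therefore $W_q>2$, and for $j<k$ we have
$\sigma_j>1$ and $\Gamma_j>\Gamma'_j>0$.
\hfill$\Box$

\bigskip
{\bf Proof of Proposition \ref{t5.1}:}

{\it Step 1. The models.}
Write $x=(V_c,W_c,\xi_c,\eta_c)_{c\in[q]}$ and put
$$u_c:=V_c-1,\quad v_c:=V_c-4,\quad A_c:=V_c-3W_c+2,\quad
B_c:=V_c+3W_c+2.$$
Then $A_cB_c-u_cv_c=9(V_c-W_c^2)$. A {\it model} consists of a set
$I\subset[q]$ with $|I|=\rho$, signs $\epsilon_c=\pm1$ for $c\in[q]$, and
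functions $D_c\in\{A_c,B_c\}$ for $c\notin I$. Its equations are
\begin{equation}\label{5.2}
\begin{aligned}
\xi_c&=\epsilon_cu_c,&\quad\eta_c&=-\epsilon_cv_c,&\quad A_cB_c&=u_cv_c
&&\quad\text{for }c\in I,\\
\xi_c&=\epsilon_cu_c,&\eta_c&=\epsilon_cv_c,& D_c&=0
&&\quad\text{for }c\notin I.
\end{aligned}
\end{equation}
Define
$$P_l(x):=\sum_{c=1}^qc^l(\xi_c+\eta_c)-b_l\qquad\text{for }l\in[q-\rho]$$
with constants $b_l$. By \eqref{5.2}, $\xi_c+\eta_c$ equals $3\epsilon_c$
for $c\in I$ and $\epsilon_c(2V_c-5)$ for $c\notin I$. So $P=0$ is an
invertible Vandermonde system for the $V_c$ with $c\notin I$, and then
$D_c=0$ determines $W_c$. Choose the $b_l$ such that these $V_c$ differ
from $1$ and $4$ in all models. Let $Z$ be the finite set of all points
$(V_c,W_c)$ which arise in this way, and take $\Gamma$ from
Lemma \ref{t5.2}.

For each model and each $K$, the equations \eqref{5.2}, $P=0$ and
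$\Gamma_j=0$ $(j\in K)$ now have $2^\rho$ regular solutions with
\begin{equation}\label{5.3}
\Gamma_j>0\quad(j\notin K),\qquad u_cv_c\neq0\quad(c\in[q]).
\end{equation}

\medskip
{\it Step 2. Tridiagonal determinants.}
For $k\in[6q]$ and $c\in[q]$ define affine linear functions of $x$ by
\begin{align*}
\ell_{k,3c-2}&:=\tfrac12\bigl(u_c+(-1)^k\xi_c\bigr)+k\delta,\\
\ell_{k,3c-1}&:=\begin{cases}A_c+\kappa_{k,c}&\text{for even }k,\\
B_c+\kappa_{k,c}&\text{for odd }k,\end{cases}\\
\ell_{k,3c}&:=\tfrac12\bigl(v_c+(-1)^k\eta_c\bigr)+k\delta.
\end{align*}
The small constants $\kappa_{k,c}$ and $\delta$ will be chosen below.

A {\it shape} is a sequence of integers
$$0=s_1\leq s_1'\leq s_2\leq s_2'\leq\dots\leq s_q\leq s'_q=3q$$
such that exactly $\rho$ of the numbers $d_c:=s'_c-s_c$ are odd.
Given a shape, put $k_c:=s_c+3c-2$ and $k'_c:=s'_c+3c=k_c+d_c+2$.
Let $T_c$ be the square matrix with the rows $k_c<k<k'_c$ and the columns
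$s_c\leq s\leq s'_c$ whose entry is $\ell_{k,k-s}$ if
$k-s\in\{3c-2,3c-1,3c\}$ and $0$ otherwise. It is tridiagonal of size
$d_c+1$. In the row $k$, the entry $\ell_{k,3c-1}$ is on the diagonal,
$\ell_{k,3c}$ is left of it, and $\ell_{k,3c-2}$ is right of it.
Consider the system
\begin{equation}\label{5.4}
\begin{gathered}
\ell_{k_c,3c-2}=\ell_{k'_c,3c}=\det T_c=0\quad(c\in[q]),\\
P=0,\qquad\Gamma_j=0\quad(j\in K).
\end{gathered}
\end{equation}
We claim that for suitable constants, for all shapes and for all $K$, it
has $\prod_c(d_c+1)$ regular solutions which satisfy \eqref{5.3} and
\begin{equation}\label{5.5}
\ell_{k,3c-2}\neq0\quad(k\neq k_c),\qquad
\ell_{k,3c}\neq0\quad(k\neq k'_c).
\end{equation}

First let $\delta=0$. The first two equations in \eqref{5.4} say
$\xi_c=\epsilon_cu_c$ and $\eta_c=(-1)^{d_c}\epsilon_cv_c$ with
$\epsilon_c=-(-1)^{k_c}$. Restrict to the affine space which they define.
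There $\ell_{k,3c-2}$ is $u_c$ for odd $k-k_c$ and $0$ for even $k-k_c$.
Likewise $\ell_{k,3c}$ is $v_c$ for odd $k-k'_c$ and $0$ for even $k-k_c'$.
So the product $\ell_{k,3c-2}\,\ell_{k+1,3c}$ of two opposite off-diagonal
entries is $u_cv_c$ if $k-k_c$ and $d_c$ are both odd, and it is $0$
otherwise. A tridiagonal determinant splits at each place where this
product is $0$. Hence $\det T_c$ is the product of
\begin{itemize}
\item $(d_c+1)/2$ factors $(A_c+\kappa)(B_c+\kappa')-u_cv_c$ if $d_c$ is odd,
\item $d_c+1$ factors $A_c+\kappa$ or $B_c+\kappa$ if $d_c$ is even.
\end{itemize}
Here $\kappa$ and $\kappa'$ stand for constants $\kappa_{k,c}$, and none of
these occurs in two factors.

Replace each $\det T_c$ in \eqref{5.4} by one of its factors. The result is
a small perturbation of a system from Step 1, so it has $2^\rho$ regular
solutions with \eqref{5.3}. They do not depend on the constants in the
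other factors. So the value of each other factor at such a solution is a
nonzero analytic function of the $\kappa_{k,c}$. Fix small
$\kappa_{k,c}$ at which none of these finitely many functions vanishes.
Then the solutions for different choices of factors are distinct, and they
are regular solutions of \eqref{5.4}. Their number is $\prod_c(d_c+1)$.

They persist for small $\delta\neq0$. At such a solution $\ell_{k,3c-2}$
equals $(k-k_c)\delta$ for even $k-k_c$, and it is close to $u_c\neq0$ for
odd $k-k_c$. The same argument applies to $\ell_{k,3c}$. This gives
\eqref{5.5} and proves the claim.

\medskip
{\it Step 3. One multi affine linear system for all shapes.}
Let $\psi$ be the convex function on $[3q]$ with $\psi(1)=0$ and the
increments $2,2,3,4,4,5,\dots,2q,2q$. So the increments are $2c$ between
$3c-2$ and $3c$, and $2c+1$ between $3c$ and $3c+1$. Write
$y=(y_1,\dots,y_{3q})$ and $y_0:=1$. For small $\tau>0$ define
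$$E_k(x,y):=\sum_{s+a=k}\tau^{\psi(a)}\,\ell_{k,a}(x)\,y_s
\qquad\text{for }k\in[6q],$$
where $0\leq s\leq3q$ and $a\in[3q]$.

Fix a shape. Let $\varphi$ be the convex function on $\{0,\dots,3q\}$ with
$\varphi(0)=0$ whose increments are $2c$ between $s_c$ and $s'_c$, and
$2c+1$ between $s'_c$ and $s_{c+1}$. By Lemma \ref{t4.2} (a), the tight
pairs are the integer points of the rectangles
$$[s_c,s'_c]\times[3c-2,3c]\quad(c\leq q),\qquad
[s'_c,s_{c+1}]\times[3c,3c+1]\quad(c<q).$$
Substitute $y_s=\tau^{\varphi(s)}\tilde y_s$ and divide $E_k$ by
$\tau^{\chi(k)}$. By Lemma \ref{t4.2} (b), at $\tau=0$ the equations $E=0$
become
\begin{gather}
\ell_{k_c,3c-2}\,\tilde y_{s_c}=0,\qquad
T_c\,(\tilde y_{s_c},\dots,\tilde y_{s'_c})^t=0,\qquad
\ell_{k'_c,3c}\,\tilde y_{s'_c}=0,\label{5.6}\\
\ell_{k,3c}\,\tilde y_{k-3c}+\ell_{k,3c+1}\,\tilde y_{k-3c-1}=0
\qquad(k'_c<k<k_{c+1}).\label{5.7}
\end{gather}

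Let $x^*$ be one of the solutions of \eqref{5.4} from Step 2. By
\eqref{5.5}, the first $d_c$ rows of the matrices $T_c$ and the equations
\eqref{5.7} can be solved successively for
$\tilde y_1,\dots,\tilde y_{3q}$ as smooth functions of $x$ near $x^*$.
The last row of $T_c$ then becomes $\pm\tilde y_{s_c}\det T_c$, divided by
the product of the entries right of the diagonal. So it vanishes at $x^*$.

All $\tilde y_{s_c}$ and $\tilde y_{s'_c}$ are nonzero at $x^*$. This
follows by induction from $\tilde y_0=1$. Indeed, a kernel vector of $T_c$
with last entry $0$ is zero, because the entries left of the diagonal are
nonzero, and both coefficients in \eqref{5.7} are nonzero.
So the $3q$ remaining equations in \eqref{5.6} agree with the first line
of \eqref{5.4} up to factors which do not vanish at $x^*$. Thus $x^*$
extends to a regular solution of the system at $\tau=0$. For small
$\tau>0$ it gives a regular solution of \eqref{5.1} with $\Gamma_j>0$ for
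$j\notin K$.

Different shapes give different solutions for small $\tau$. To see this,
note that $y_s=O(\tau^{\varphi(s)})$ for all $s$, and that this is the exact
order at the points $s_c$ and $s'_c$. Suppose that solutions for $\varphi$
and $\varphi'$ coincide for arbitrarily small $\tau$. Then
$\varphi'\leq\varphi$ at these points. Between them $\varphi$ is affine
linear and $\varphi'$ is convex, so $\varphi'\leq\varphi$ everywhere.
By symmetry $\varphi=\varphi'$, and $\varphi$ determines the shape.

\medskip
{\it Step 4. Counting.}
The number of solutions found is the sum of $\prod_c(d_c+1)$ over all
shapes. There are $d_c+1$ ways to write $d_c$ as an ordered sum of two
nonnegative integers. So we count tuples which consist of $q$ pairs and of
the $q-1$ numbers $s_{c+1}-s'_c$, where the total sum is $3q$ and exactly
$4q/9$ pairs have an odd sum.

Consider only the tuples in which the pairs have the parities
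(even, even), (odd, even), (even, odd), (odd, odd) with the frequencies
$4q/9$, $2q/9$, $2q/9$, $q/9$, and in which $q/3$ of the other numbers are
odd. Then $q$ of the $3q-1$ entries are odd, and the integer parts of the
halves of the entries have the sum $q$. So there are
$$\binom q{4q/9,\,2q/9,\,2q/9,\,q/9}\binom{q-1}{q/3}\binom{4q-2}q$$
such tuples. The second factor is $\frac23\binom q{q/3}$, and the third is
at least $\frac12\binom{4q}q$. By Lemma \ref{t4.1} (a) the product is at
least
$$\frac1{48(q+1)^8}\cdot\frac{9^q}{2^{4q/3}}\cdot\frac{3^q}{2^{2q/3}}\cdot
\frac{256^q}{27^q}\;\geq\;(q+1)^{-10}\,2^{6q}.$$
\hfill$\Box$

\section{Unprofitable unused strategies}\label{c6}

This section treats the inequalities $f^i_j>0$. In the following
proposition, $y$ and $z$ will be supplied by two disjoint sets of $h$ and
$h'$ players.

\begin{proposition}\label{t6.1}
Let $h,h'$ be positive integers, $w:=h+h'$, and let $q$ be a positive
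multiple of $w^6$. Put
$$d:=\frac{6qh}w,\qquad d':=\frac{6qh'}w,\qquad
\rho:=\Bigl(\frac{2hh'}{w^2}\Bigr)^2q,$$
and let $n\geq\rho$. There are a multi affine linear map
$H:\R^d\times\R^{d'}\to\R^{8q+\rho}$ and an affine linear map
$L:\R^n\times\R^q\times\R^q\to\R^{8q+\rho}$ such that for every
$K\subset[n]$ with $|K|=\rho$ the system
\begin{equation}\label{6.1}
H(y,z)=L(f,a,b),\qquad f_j=0\quad(j\notin K)
\end{equation}
has $(q+1)^{-64}\,(w/h)^d\,(w/h')^{d'}$ regular solutions with $f_j>0$ for
$j\in K$.
\end{proposition}

The next lemma is the counterpart of Lemma \ref{t5.2}.

\begin{lemma}\label{t6.2}
Let $q\geq0$ and $n\geq1$. There are affine linear functions
$g_{c,0},g_{c,1},g_{c,2}$ $(c\in[q])$ of $f\in\R^n$ which are positive on
$\R^n_{\geq0}$ and have the following property. For all $I\subset[q]$ and
$K\subset[n]$ with $|I|=|K|$, the system
\begin{equation}\label{6.2}
g_{c,1}^2=g_{c,0}\,g_{c,2}\quad(c\in I),\qquad f_j=0\quad(j\notin K)
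\end{equation}
has $2^{|K|}$ regular solutions with $f_j>0$ for $j\in K$.
\end{lemma}

{\bf Proof:}
Put $f_0:=1$. We use induction on $q$, the case $q=0$ being trivial.
Keep the functions for $c<q$, and put
$$g_{q,l}:=\binom2l\sum_{j=0}^n(16^lM)^jf_j\qquad(l=0,1,2)$$
with a large number $M$. Only the case $q\in I$ needs a proof.

Let $j<k$ be the two largest elements of $K\cup\{0\}$. Set the variables
outside of $K$ to zero, substitute $f_k=M^{j-k}s$, and divide the equation
for $c=q$ by $M^{2j}$. The system is polynomial in $1/M$. At $1/M=0$, the
equations for $c<q$ become the system \eqref{6.2} for $I-\{q\}$ and
$K-\{k\}$, and $M^{-j}g_{q,l}$ becomes $\binom2l(16^{lj}f_j+16^{lk}s)$.
With $X:=16^jf_j$, $Y:=16^ks$ and $\theta:=16^{k-j}$, the equation for
$c=q$ becomes
$$3X^2+3Y^2-(\theta+\theta^{-1}-8)XY=0.$$
At the solutions given by induction we have $X>0$. Because
$\theta+\theta^{-1}-8>6$, there are two simple positive roots $Y$. So we
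obtain $2^{|K|}$ positive regular solutions. They persist for large $M$.
\hfill$\Box$

\bigskip
In Lemma \ref{t6.2} an index $c\notin I$ must impose no condition on $f$.
For this reason each conic will arise as the difference of two quadrics.
If one of them is missing, only the auxiliary variables $a_c$ and $b_c$ are
affected.

\bigskip
{\bf Proof of Proposition \ref{t6.1}:}

{\it Step 1. The models.}
Take the functions $g_{c,l}$ from Lemma \ref{t6.2}. For $\nu\in[2q]$ put
$$(\alpha_\nu,\beta_\nu,p_\nu,p'_\nu):=\begin{cases}
(a_c,\;b_c,\;g_{c,1},\;g_{c,1})&\text{if }\nu=2c-1,\\
(2a_c,\;b_c/2,\;g_{c,0},\;g_{c,2})&\text{if }\nu=2c,\end{cases}$$
and define affine linear functions of $(f,a,b)$ by
\begin{align*}
u_\nu&:=\alpha_\nu+\beta_\nu-p_\nu-p'_\nu,&
v_\nu&:=\alpha_\nu+\beta_\nu+p_\nu+p'_\nu,\\
A_\nu&:=\alpha_\nu-\beta_\nu-p_\nu+p'_\nu,&
B_\nu&:=\alpha_\nu-\beta_\nu+p_\nu-p'_\nu.
\end{align*}
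Then $u_\nu v_\nu-A_\nu B_\nu=4(a_cb_c-p_\nu p'_\nu)$ for
$\nu\in\{2c-1,2c\}$. A {\it model} chooses for each $\nu$ one of the three
equations
\begin{equation}\label{6.3}
A_\nu B_\nu=u_\nu v_\nu,\qquad A_\nu=0,\qquad B_\nu=0.
\end{equation}
We require that the set $I$ of those $c$ for which the quadratic equation
is chosen for both $2c-1$ and $2c$ has $\rho$ elements. Let $N$ be the
total number of quadratic equations in the model. Add the equations
$f_j=0$ $(j\notin K)$ and
\begin{equation}\label{6.4}
0=\sum_{c=1}^qc^l(a_c-b_c)\qquad(l\in[\rho]).
\end{equation}
We claim that this system has $2^N$ regular solutions with $f_j>0$ for
$j\in K$. It can be solved in three stages. We use that a hyperbola
$a_cb_c=\text{const}>0$ meets every line of positive slope transversally in
two real points.

(i) For $c\in I$ the two equations are equivalent to
$g_{c,1}^2=g_{c,0}g_{c,2}$ and $a_cb_c=g_{c,1}^2$. The equations of the
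first kind give $2^\rho$ regular solutions $f$ by Lemma \ref{t6.2}.
At each of them all $p_\nu p'_\nu$ are positive.

(ii) For $c\notin I$ the two equations now determine $(a_c,b_c)$. A linear
equation defines a line, of slope $1$ for $\nu=2c-1$ and of slope $4$ for
$\nu=2c$. So there is one regular solution if both equations are linear,
and there are two if one is quadratic.

(iii) The Vandermonde system \eqref{6.4} now determines $a_c-b_c$ for
$c\in I$. Together with $a_cb_c=g_{c,1}^2$ this gives two regular solutions
for each $c\in I$. The claim follows.

\medskip
{\it Step 2. A nonvanishing condition.}
We add small constants to the $8q$ functions $u_\nu,v_\nu,A_\nu,B_\nu$ and
keep their names. The constants can be chosen so that at all solutions from
Step 1, for all models and all $K$, none of the $8q$ functions vanishes,
except those which the model sets to zero.

Indeed, fix one solution. The product of the functions in question,
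evaluated at the continued solution, is analytic in the constants. On each
of the three hypersurfaces \eqref{6.3} in $\R^4$, the points where the
coordinates in question are nonzero are dense. Use arbitrarily small
constants which move the values $(u_\nu,v_\nu,A_\nu,B_\nu)$ at the given
solution to such points. Then this solution remains a solution, and the
product is nonzero. So we only have to avoid the zeros of finitely many
nonzero analytic functions.

\medskip
{\it Step 3. One multi affine linear system for all models.}
Let $\chi$ be the convex function on $\{0,\dots,6q\}$ with $\chi(0)=0$
whose increments at the positions $3\nu-2$, $3\nu-1$, $3\nu$ are
$2\nu-1$, $2\nu$, $2\nu$. Put $y_0:=z_0:=1$. For small $\tau>0$ and
$k\in[6q]$ define
$$X_k:=\tau^{-\chi(k)}\sum_{s+s'=k}y_sz_{s'}=X_k^{\rm ev}+X_k^{\rm odd}.$$
Here $0\leq s\leq d$ and $0\leq s'\leq d'$, and the two parts collect the
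terms with even and with odd $s$. The system $H=L$ consists of \eqref{6.4}
and of the equations
\begin{equation}\label{6.5}
X_{3\nu-2}=u_\nu,\quad X^{\rm ev}_{3\nu-1}=A_\nu,\quad
X^{\rm odd}_{3\nu-1}=B_\nu,\quad X_{3\nu}=v_\nu\quad(\nu\in[2q]).
\end{equation}

Consider a word with $d$ letters $\mathsf y$ and $d'$ letters $\mathsf z$.
Call $\nu$ {\it mixed} if the letters at the positions $3\nu-1$ and $3\nu$
differ. Call the word {\it admissible} if there are exactly $\rho$ indices
$c$ for which $2c-1$ and $2c$ are both mixed.

Fix an admissible word, and let $N$ be the number of mixed $\nu$. Let
$\varphi$ and $\psi$ be the convex functions with $\varphi(0)=\psi(0)=0$
whose increments are those of $\chi$ at the positions of the letters
$\mathsf y$ and $\mathsf z$, respectively. Exactly $2^N$ words give the same
$\varphi$. They arise by exchanging the two letters for some of the mixed
$\nu$. Substitute $y_s=\tau^{\varphi(s)}\tilde y_s$ and
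$z_{s'}=\tau^{\psi(s')}\tilde z_{s'}$.

Let $Y_k:=\tilde y_s\tilde z_{s'}$, where $s$ and $s'$ count the letters
$\mathsf y$ and $\mathsf z$ among the first $k$ letters of the word. Each
$Y_k$ contains exactly one variable which does not occur in the earlier
ones. So $Y_1,\dots,Y_{6q}$ are global coordinates on the set
$(\R-\{0\})^{6q}$ where all $\tilde y_s$ and $\tilde z_{s'}$ are nonzero,
and they take arbitrary nonzero values.

By Lemma \ref{t4.2}, at $\tau=0$ the function $X_k$ becomes $Y_k$, unless
$k=3\nu-1$ with mixed $\nu$. In that case there are two tight pairs, and
$X_k$ becomes
$$Y_k+Y_{k-1}Y_{k+1}/Y_k.$$
The indices $s$ of these two monomials differ by one. So one of them is
$X_k^{\rm ev}$ and the other is $X_k^{\rm odd}$.

Therefore at $\tau=0$, three of the four equations \eqref{6.5} express
$Y_{3\nu-2}$, $Y_{3\nu-1}$, $Y_{3\nu}$ as functions of $(f,a,b)$. The fourth
one is equivalent to $A_\nu B_\nu=u_\nu v_\nu$ if $\nu$ is mixed, and it is
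$A_\nu=0$ or $B_\nu=0$ otherwise. This is a model. By Step 2, its $2^N$
solutions give nonzero values of all $Y_k$. So they extend to regular
solutions of the system at $\tau=0$. For small $\tau>0$ we obtain $2^N$
regular solutions of \eqref{6.1} with $f_j>0$ for $j\in K$.

At these solutions each $y_s$ has the exact order $\tau^{\varphi(s)}$. So
different functions $\varphi$ give different solutions. Altogether we have
found as many solutions as there are admissible words.

\medskip
{\it Step 4. Counting.}
Cut a word into $q$ blocks of six letters. Give a block with $l$ letters
$\mathsf y$ the weight $\pi=h^lh'^{\,6-l}/w^6$. Consider the words in which
each of the $64$ possible blocks occurs exactly $q\pi$ times. They have $d$
letters $\mathsf y$ and $d'$ letters $\mathsf z$. They are admissible,
because the blocks in which the letters $2,3$ differ and the letters $5,6$
differ have the total weight $(2hh'/w^2)^2$. By Lemma \ref{t4.1} (a), their
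number is at least
$$(q+1)^{-64}\prod_{\text{blocks}}\pi^{-q\pi}
=(q+1)^{-64}\,(w/h)^d\,(w/h')^{d'}.$$
\hfill$\Box$

\section{Proof of Theorem \ref{t3.1}}\label{c7}

It remains to prove the lower bounds. We combine the two propositions to
one complementarity system. The values of the equations from
Proposition \ref{t5.1} will supply the variables $y$ and $z$ of
Proposition \ref{t6.1}.

\medskip
{\it The parameters.}
Let $w:=m-1\geq24$, $h:=\lfloor w/2\rfloor$ and $h':=w-h$. Let $r$ be a
positive multiple of $54w^5$, and let $n:=mr$. Put
$$q_1:=\frac{7r}3,\qquad\rho_1:=\frac{28r}{27},\qquad
q_2:=\frac{wr}6,\qquad\rho_2:=\Bigl(\frac{2hh'}{w^2}\Bigr)^2q_2.$$
Then $9$ divides $q_1$, and $w^6$ divides $q_2$. For even $w$ we have
$\rho_2=wr/24$. For odd $w$ we have $w\geq25$ and
$\rho_2=(w^2-1)^2r/(24w^3)\geq(w-1)r/24$. So in all cases
\begin{equation}\label{7.1}
\rho_1\geq r\qquad\text{and}\qquad\rho_2\geq r.
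\end{equation}
Put $n_l:=n+\rho_l-r$ for $l=1,2$. Apply Proposition \ref{t5.1} with
$(q_1,n_1)$, and apply Proposition \ref{t6.1} with $(h,h',q_2,n_2)$. In the
latter $d=hr$ and $d'=h'r$. For an $r$-element set $K^i\subset[n]$ we will
use the two propositions with the $\rho_l$-element sets
$K^i\cup\{n+1,\dots,n_l\}$. Because $q_1,q_2\leq n$, they give at least
$$N_1:=(n+1)^{-10}\,2^{14r}\qquad\text{and}\qquad
N_2:=(n+1)^{-64}\,w^{wr}\,h^{-hr}\,h'^{\,-h'r}$$
solutions.

\medskip
{\it The strategy variables.}
Player $i$ gets the variables
$$x^i=(\bar x^i,\bar y^i,\zeta^{i,15},\dots,\zeta^{i,w})
\in\R^{4q_1}\times\R^{3q_1}\times(\R^r)^{w-14}.$$
Their number is $q_1+wr=n+p$ with $p:=q_1-r$. Define
$$\Gamma^i:=(\Gamma_1,\dots,\Gamma_n)(\bar x^i),\qquad
P^i:=(P,\Gamma_{n+1},\dots,\Gamma_{n_1})(\bar x^i).$$
The map $P^i$ has $(q_1-\rho_1)+(\rho_1-r)=p$ components.

Cut the map $E$, which has $6q_1=14r$ components, into seven maps
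$E^1,\dots,E^7$ with $2r$ components each. Count the players modulo $m$.
The {\it packets} of player $i$ are the vectors
$$E^l(\bar x^{i+2l-1},\bar y^{i+2l})\in\R^{2r}\quad(1\leq l\leq7),\qquad
\zeta^{i+l,l}\in\R^r\quad(15\leq l\leq w).$$
They are multi affine linear. They depend on pairwise disjoint sets of
players, and none of them depends on player $i$. Let $R^i\in\R^{hr}$ consist
of three packets of the first kind and $h-6$ of the second kind. Let
$R'^i\in\R^{h'r}$ consist of the remaining four of the first kind and
$h'-8$ of the second kind.

\medskip
{\it The equations.}
Lemma \ref{t4.1} (b) gives maps $\Pi:\R^{hr}\to\R^{hr}$ and
$\Pi':\R^{h'r}\to\R^{h'r}$ which are multi affine linear with respect to
these decompositions into packets. As the finite sets in the lemma we take
the $y$-parts and the $z$-parts of all solutions from
Proposition \ref{t6.1}. By Lemma \ref{t4.1} (a), for each such $(y,z)$ the
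system $\Pi=y$, $\Pi'=z$ has
$$N_3:=(n+1)^{-m}\,h^{hr}\,h'^{\,h'r}\,2^{-14r}$$
regular solutions.

The slack variables of player $i$ are a copy of the variables $(f,a,b)$ of
$L$, with $f^i=(f_1,\dots,f_n)$ and
$\omega^i=(f_{n+1},\dots,f_{n_2},a,b)$. Their number is
$n_2+2q_2=wr+\rho_2+2q_2=8q_2+\rho_2$, which is the number of components of
$L$. Put
$$L^i:=L,\qquad
G^i:=H\bigl(\Pi(R^i/\varepsilon),\,\Pi'(R'^i/\varepsilon)\bigr)$$
with a small $\varepsilon>0$. The maps $H$, $\Pi$ and $\Pi'$ are multi
affine linear, and each player other than $i$ enters exactly one packet of
player $i$. So $G^i$ is a multi affine linear map of $x^{-i}$. We have
defined a complementarity system of size $n$.

\medskip
{\it The solutions.}
Fix $K=(K^1,\dots,K^m)$ with $|K^i|=r$. Introduce additional unknowns
$F^i\in\R^{hr}$ and $F'^i\in\R^{h'r}$. For $\varepsilon\neq0$ the regular
solutions of \eqref{2.3} correspond to those of the equations (for all $i$)
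\begin{gather}
R^i=\varepsilon F^i,\quad R'^i=\varepsilon F'^i,\quad P^i=0,\quad
\Gamma^i_j=0\quad(j\in K^i),\label{7.2}\\
H\bigl(\Pi(F^i),\Pi'(F'^i)\bigr)=L(f^i,\omega^i),\qquad
f^i_j=0\quad(j\notin K^i).\label{7.3}
\end{gather}
At $\varepsilon=0$ these equations decouple. The vanishing of all packets
of all players means $\zeta^{i,l}=0$ and $E(\bar x^i,\bar y^{i+1})=0$ for all
$i$ and $l$. So apart from $\zeta^{i,l}=0$, \eqref{7.2} consists of $m$
systems \eqref{5.1} in disjoint sets of variables. It has $N_1^m$ regular
solutions with $\Gamma^i_j>0$ for $j\notin K^i$. For each $i$, \eqref{7.3}
is a system in $(F^i,F'^i,f^i,\omega^i)$ alone. It has $N_2N_3$ regular
solutions with $f^i_j>0$ for $j\in K^i$.

All these solutions persist for small $\varepsilon>0$. So for every such
$K$ the number of $K$-solutions is at least
$$(N_1N_2N_3)^m=(n+1)^{-m(m+74)}\,w^{mwr}.$$
Since $wr=n-r$, Lemma \ref{t2.3} gives part (b).

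By Lemma \ref{t4.1} (a), $\binom nr\geq(n+1)^{-2}\,m^n/w^{wr}$. Summation
over the $\binom nr^m$ tuples $K$ gives
$$\mu(m,n)\geq(n+1)^{-m(m+76)}\,m^{mn}$$
for all positive multiples $n$ of $54mw^5$.

Finally, the size of a complementarity system can be increased by one
without loss of solutions. Give each player a new strategy variable
$\Gamma^i_{n+1}$, a new slack variable $f^i_{n+1}$ and the equation
$1=f^i_{n+1}$, and add $n+1$ to each $K^i$. So for $n\geq54mw^5$ we can round
$n$ down to a multiple of $54mw^5$. This costs a factor which depends only
on $m$. For the finitely many smaller $n\geq2$ we use $\mu(m,n)\geq1$ and
enlarge $C$. This proves part (a).
\hfill$\Box$

\begin{remarks}\label{t7.1}
(i) The number $25$ comes from the second inequality in \eqref{7.1}.
Proposition \ref{t6.1} needs about $24$ variables $y_s,z_{s'}$ for one conic,
and $m-1$ such variables are available for each unused strategy. There is
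no reason to think that $25$ is optimal. Theorem \ref{t3.1} (a) is false for
$m=2$ by \cite{Ke97}. We do not know the smallest $m$ for which it holds.

(ii) Fix $m\geq25$, and consider generic games with the maximal number of
Nash equilibria. By Theorem \ref{t3.1} (a) and the bound $(m-1)^{mn}$ from
section \ref{c3}, the share of the totally mixed ones is at most
$n^C(1-1/m)^{mn}$. So it tends to zero exponentially fast as $n$ grows.
\end{remarks}

\end{document}
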